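# Exact Interpolation with Learned Step Sizes in Parametric Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the training loss of a learned step size schedule can be exactly zero, and how many steps this takes. For quadratics the answer follows from the Cayley–Hamilton theorem. We prove a nonlinear counterpart. If the Hessian of a smooth convex function of $n$ variables has distinct positive eigenvalues at the solution, then from every nearby point at most $n$ gradient steps land exactly on the solution. In the plane, seven steps suffice from any point for every differentiable convex function with a minimizer. Our main result concerns $N$ strongly convex instances that share one schedule. If their Hessian eigenvalues are polynomially separated and the common initial point is slightly randomized, then with high probability $nN+O(\log N)$ positive step sizes solve all of them exactly. The same number of steps can send the instances to arbitrary prescribed points. At least $nN$ steps are necessary for generic instances, so a schedule asymptotically stores one real number per step.

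## 1 Introduction

We study parametric convex problems

$$\text{minimize}\quad f(z,x), \tag{1}$$

with variable $z\in\mathbf R^n$ and parameter $x$. We assume that $f(\cdot,x)$ is convex and differentiable and has a minimizer $z^\star(x)$. We solve (1) by gradient descent,

$$z_\theta^{k+1}(x)=z_\theta^k(x)-\theta^k\nabla f(z_\theta^k(x),x),\qquad z^0_\theta(x)=z^0, \tag{2}$$

where neither the schedule $\theta$ nor the initial point $z^0$ depends on $x$.

**Learning step sizes.** Sambharya and Stellato [1] learn the schedule by regression. Given training instances $x_1,\dots,x_N$, their method, called LAH, minimizes

$$\sum_{i=1}^N\|z_\theta^K(x_i)-z^\star(x_i)\|_2^2. \tag{3}$$

It optimizes $B$ steps at a time, in subproblems called $B$-step lookahead problems. They solve the lookahead problem in closed form for $B=1$, and for $B\le3$ when the objective is quadratic.

**Finite termination.** A basic question about a regression model is when it interpolates its training data. For quadratic objectives, the reciprocals of the Hessian eigenvalues form a schedule that makes (3) zero. Beyond quadratics, this construction fails: an error component removed at one step is recreated by the nonlinearity at the next. We show that exact termination survives, at almost no extra cost.

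**Contributions.**

- We show that the $n$-step lookahead problem has optimal value zero near any solution whose Hessian has distinct positive eigenvalues. Hence one finite schedule solves any finite set of such instances (Theorem 1).
- In the plane, we need no assumption on the Hessian, and seven steps per instance suffice (Theorem 2).
- We locate the interpolation threshold up to an additive logarithmic term. The upper bound holds for arbitrary labels, and its leading term $nN$ does not depend on the condition number (Theorems 3 and 4).

**Notation.** We write $f_i=f(\cdot,x_i)$ and $z_i^\star=z^\star(x_i)$. The set of vectors of length $K$ with positive entries is $\mathbf R^K_{++}$. The Jacobian of a map $\Phi$ is $\Phi'$. Logarithms are natural, and empty products equal one.

## 2 Related work

**Finite termination for quadratics.** The polynomial view of step sizes goes back at least to Young [2]. Termination on quadratics motivates step size rules such as those of Yuan [3] and Fletcher [4]. Beyond quadratics, the usual substitute for termination is fast local convergence, such as the $n$-step quadratic convergence of restarted conjugate gradients [5]. We know of no earlier exact termination theorem for (2) on a general class of non-quadratic functions of several variables.

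**Step size design.** Silver step sizes accelerate gradient descent [6], and their exponent is optimal for deterministic predetermined schedules [7, 8]. Faster convergence is possible with multiscale structure [9], or with adaptive steps under fourth-order growth [10]. On separable logistic regression, a fixed number of large steps reaches any prescribed accuracy [11]. These results make the error small, whereas ours make it zero on a given training set.

**Capacity of learned algorithms.** Gupta and Roughgarden [12] bound the sample complexity of step size tuning, and Sharma [13] gives shattering lower bounds for schedules using specially constructed objectives. Fitting arbitrary labels is a standard test of neural network capacity [14], and it has been studied as simultaneous control of many trajectories [15]. Parameters of matrix iterations have also been treated as controls [16]. In our setting the objectives are given, and there is only one scalar control per step.

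**Leja ordering.** Reichel [17] uses Leja points to order the steps of Richardson iteration stably, and Agarwal, Goel, and Zhang [18] obtain stability from fractal orderings. Our Lemma 5 is a variant of the estimate of Andrievskii and Nazarov [19] for Lebesgue functions of real Leja points. The idea of tracking a node on each side of the evaluation point comes from their work. We use the estimate to solve a nonlinear boundary value problem for the entire trajectory.

## 3 Solving the training problem exactly

We say that a schedule *solves* an instance if its last iterate is a minimizer. A solved instance stays solved under any later steps, so instances can be handled one after another.

### 3.1 The $n$-step lookahead problem

**Theorem 1.** *Let $f:\mathbf R^n\to\mathbf R$ be convex with an $L$-Lipschitz gradient. Suppose that $f$ is twice continuously differentiable near a minimizer $z^\star$, and that $\nabla^2f(z^\star)$ has $n$ distinct positive eigenvalues. Then, from every point in some neighborhood of $z^\star$, at most $n$ positive steps reach $z^\star$.*

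*Consequently, any $N$ such instances are solved, from any initial point, by one finite positive schedule in which all but at most $nN$ step sizes equal $1/L$.*

The proof is in Appendix A.1. The inverse function theorem alone does not suffice, because the linearized problem is singular when an eigencomponent of the error vanishes. We therefore choose the order of the steps by pivoting, and retune the earlier steps whenever a new one is added.

Repeated eigenvalues make quadratics easier, but they can invalidate the first claim of Theorem 1. In polar coordinates on the plane, let

$$f=r^2/2+\epsilon\exp(-1/r^2)\,h(\varphi),$$

where $h$ is smooth and $2\pi$-periodic with $h'<0$ on $[0,\pi]$. For small $\epsilon>0$, this function is smooth and strongly convex, with Hessian $I$ at its minimizer $0$. A positive step from the positive horizontal axis lands in the open upper half-plane. There $\nabla f(z)$ is never parallel to $z$, so a second step cannot reach $0$.

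### 3.2 Problems in the plane

In two dimensions, a few more steps overcome every such degeneracy.

**Theorem 2.** *Let $f:\mathbf R^2\to\mathbf R$ be convex and differentiable with a minimizer. From any point, at most seven positive steps reach a minimizer. Hence at most $7N$ steps solve any $N$ such instances.*

The proof, in Appendix A.2, is a winding argument.

## 4 The interpolation threshold

We now count the steps needed in any dimension.

### 4.1 Upper bound

We make the following assumptions.

- **Regularity.** For every $i$ and $z$, we have $\mu I\preceq\nabla^2f_i(z)\preceq LI$, where $\mu>0$ and $\kappa=L/\mu\ge2$. Each Hessian is $M$-Lipschitz in the spectral norm, with $M>0$.
- **Separation.** The $nN$ eigenvalues of the matrices $\nabla^2f_i(z_i^\star)$ differ pairwise by at least $\Delta\in(0,\mu]$.
- **Initialization.** The common initial point $z^0$ is uniform on $[-\sigma,\sigma]^n$, and every point of this cube is within distance $R$ of every $z_i^\star$.

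**Theorem 3.** *Given $\delta\in(0,1)$, let*

$$\Gamma=\max\left\{10^4,\ \frac L\Delta,\ \frac{MR}L,\ \frac L{M\sigma},\ \frac1\delta\right\}.$$

*There is an integer*

$$K\le nN+700\,\kappa^2\log\Gamma$$

*such that the following holds with probability at least $1-\delta$ over $z^0$. For all labels $y_1,\dots,y_N\in\mathbf R^n$, some $\theta\in\mathbf R^K_{++}$ satisfies*

$$z^K_\theta(x_i)=y_i,\qquad i=1,\dots,N.$$

*In particular, the training loss (3) attains the value zero.*

The proof is in Appendix A.3. The difficulty is that products of $nN$ factors $1-\theta^k\lambda$ can be exponentially large or small. A direct perturbation argument would therefore need a warm-up of length at least proportional to $nN$. A Leja ordering keeps the relevant ratios of these products polynomially bounded.

**Random training sets.** Suppose that the instances are i.i.d., that $\mu,L,M,R$ are uniform over the family, and that $\lambda_j(x)$ is the $j$-th Hessian eigenvalue at the solution. Suppose also that, for some $C,a>0$ and all $t>0$,

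$$\mathbf P\big(|\lambda_j(x)-\lambda_l(x')|\le t\big)\le Ct^a,$$

both for independent $x,x'$ and for $x'=x$ with $j\ne l$. By a union bound, separation holds with $\Delta=\min\{\mu,N^{-3/a}\}$ except with probability $O(1/N)$. Taking $\delta=1/N$, we find that $nN+O(\log N)$ steps suffice with probability $1-O(1/N)$.

**Logistic regression.** Consider ridge-regularized logistic regression without intercept, with at least $n$ covariate vectors per instance. Regularity always holds. Separation holds, for some $\Delta>0$, for almost all covariates. Indeed, the discriminant of the characteristic polynomial of the block-diagonal matrix of Hessians is analytic in the covariates. It is nonzero when the covariates are suitably scaled coordinate vectors, since each eigenvalue then varies with its own scale.

### 4.2 Lower bound

The leading term of Theorem 3 cannot be reduced, even with negative step sizes. Let $\mathcal V$ be the finite-dimensional space of functions $\exp(-\|z\|_2^2)p(z)$, where $p$ is a polynomial of degree at most $2nN$.

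**Theorem 4.** *Fix $z^0$ and twice continuously differentiable functions $f_1,\dots,f_N$. Consider schedules of fewer than $nN$ real step sizes.*

1. *The labels $(y_1,\dots,y_N)$ that these schedules can fit form a set of measure zero.*
2. *For almost every $(g_1,\dots,g_N)\in\mathcal V^N$, none of these schedules solves all of the instances $f_i+g_i$.*

The proof is in Appendix A.4. Small perturbations in $\mathcal V$ preserve the assumptions of Section 4.1, with slightly changed constants. Thus, for generic instances satisfying those assumptions, with probability at least $1-\delta$ the shortest schedule with zero training loss has between $nN$ and $nN+O(\kappa^2\log\Gamma)$ steps.

## 5 Consequences for unseen data

**Overfitting.** LAH uses $H$ free step sizes followed by a constant step size in $(0,2/L)$. Suppose that $H>K$ and that the conclusion of Theorem 3 holds. Take $K$ steps that solve the training set, then one step of arbitrary length, and then steps of size $1/(2L)$ up to the training horizon.

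Every such schedule has zero training loss. On any $L$-smooth instance left unsolved by the first $K$ steps, the final error tends to infinity with the arbitrary step, because each later step at most halves the error. So past the threshold, global minimization of the training loss does not control the error on those instances. The logistic regression experiment in [1], with $H=100$ and $nN=7850$, is far below this step count.

**Limitations.** These are existence results in exact arithmetic. The constructions use the training solutions, as LAH does, and do not give a faster solver for new instances. Theorem 3 randomizes the initial point, while Theorems 1 and 2 also cover the choice $z^0=0$ of [1]. For $n\ge3$, we do not know whether a finite solving schedule always exists when the Hessian at the solution has repeated eigenvalues or does not exist.

## A Proofs

We begin with an inequality for Leja points. Let $Y\subset(0,1]$ be compact. Points $\xi_0,\xi_1,\ldots\in Y$ form a *Leja sequence* if, for every index $t$ of the sequence,

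$$h_t:=|p_t(\xi_t)|=\max_Y|p_t|>0,\qquad\text{where}\quad p_t(\lambda)=\prod_{r<t}(1-\lambda/\xi_r).$$

Thus $h_0=1$. Choosing the points greedily gives an ordering of $Y$ if $Y$ is finite, and an infinite sequence otherwise.

**Lemma 5** (cf. [19]). *Let $s\le t$ and $\lambda\in[0,1]$. If $|\lambda-\xi_r|\ge\gamma>0$ for $s\le r\le t$, then*

$$\prod_{s\le r<t}|1-\lambda/\xi_r|\ge\frac{\gamma^2}4\,\frac{h_t}{h_s}.$$

*Proof.* For $s\le r\le t$, put $y_r=\xi_r-\lambda$ and

$$A_r(y)=\frac{|p_r(\lambda+y)|}{\prod_{s\le k<r}|1-\lambda/\xi_k|},\qquad y\in Y-\lambda.$$

Then $A_{r+1}(y)=A_r(y)|1-y/y_r|$, and $y_r$ maximizes $A_r$. Let

$$u_r=\max\{0,1/y_r,\dots,1/y_t\},\qquad v_r=\max\{0,-1/y_r,\dots,-1/y_t\}.$$

Define the weighted geometric mean

$$G_r(A)=A(1/u_r)^{u_r/(u_r+v_r)}\,A(-1/v_r)^{v_r/(u_r+v_r)},$$

where a factor with exponent zero is omitted. We claim that $W_r=(u_r+v_r)^2G_r(A_r)$ is nonincreasing in $r$.

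By symmetry, assume $y_r>0$. Write $u=u_{r+1}$, $v=v_{r+1}=v_r$, and $w=1/y_r$, so that $u_r=\max\{u,w\}$. Set $\rho=(u_r+v)/(u+v)$. The weighted arithmetic–geometric mean inequality gives

$$\frac{G_{r+1}(A_{r+1})}{G_{r+1}(A_r)}\le\frac{|u-w|+v+w}{u+v}=2\rho-1\le\rho^2.$$

This also holds when $u=0$ or $v=0$. Passing from $G_{r+1}$ to $G_r$ either changes nothing or moves weight onto the maximizer $y_r$. Hence $G_{r+1}(A_r)\le G_r(A_r)$, and the claim follows.

Since $|y_t|\le1$ and $u_s+v_s\le2/\gamma$, we obtain

$$A_t(y_t)\le W_t\le W_s\le4\gamma^{-2}h_s,$$

which is the stated inequality. ∎

### A.1 Proof of Theorem 1

All norms in this proof are $\ell_\infty$ norms. After translating, rotating, and scaling, we have $z^\star=0$ and

$$\nabla f(e)=De+q(e),\qquad D=\mathbf{diag}(\lambda_1,\dots,\lambda_n),$$

where the $\lambda_l\in(0,1]$ differ pairwise by at least some $\Delta\in(0,1]$.

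For any $\omega\in(0,1]$, the map $q$ is $\omega$-Lipschitz on a small cube about $0$. Composing it with the coordinatewise projection onto that cube makes it globally $\omega$-Lipschitz. All steps below lie in $(0,2/\min_l\lambda_l]$. Trajectories of at most $n$ steps that start close enough to $0$ therefore stay in the cube and are unaffected by this change.

**The induction.** We show that for $t=0,\dots,n$ there are constants $c_t,C_t,\omega_t>0$, depending only on $D$, with the following property. If $\omega\le\omega_t$, then for every initial point one of two alternatives holds.

(a) The origin is reachable in at most $t$ steps.

(b) There are a set $J$ of $t$ coordinates, a nonzero $w\in\mathbf R^{J^c}$, and a $C_t$-Lipschitz map

$$\phi:\{v\in\mathbf R^J:\|v\|\le c_t\|w\|\}\to\mathbf R^{J^c},\qquad\phi(0)=w,$$

such that every point $(v,\phi(v))$ is reachable in $t$ steps.

For $t=0$, either the initial point is zero or we take it as $w$. For $t=n$, alternative (b) is impossible, so the induction proves the local claim.

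**Adding a step.** Assume (b) at stage $t<n$. Rescaling the space preserves Lipschitz constants, so we may take $\|w\|=1$. Choose $j\notin J$ with $|w_j|=1$. For $\|(v,a)\|\le r\le\min\{c_t,1/2\}$, apply the step $\theta=(1-a)/\lambda_j$ to $e=(v,\phi(v))$. The result $F(v,a)$ satisfies

$$
\begin{aligned}
F_l&=(1-\lambda_l/\lambda_j)v_l+\big[a\lambda_lv_l/\lambda_j-\theta q_l(e)\big],\qquad l\in J,\\
F_j&=w_ja+\big[a(\phi_j(v)-w_j)-\theta q_j(e)\big].
\end{aligned}
$$

Write these coordinates as $S(v,a)+\mathcal E(v,a)$, where $\mathcal E$ collects the bracketed terms. The linear map $S$ is diagonal, with $\|S^{-1}\|\le1/\Delta$. For a constant $C$ depending only on $D$ and $C_t$, the map $\mathcal E$ is $C(r+\omega)$-Lipschitz, and $\|\mathcal E(0)\|\le C\omega$.

Fix $r$, and then $\omega_{t+1}\le\omega_t$, so that

$$C(r+\omega_{t+1})\le\Delta/2,\qquad C\omega_{t+1}\le\Delta r/4.$$

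For $\|\tilde v\|\le\Delta r/4$, the map $(v,a)\mapsto S^{-1}(\tilde v-\mathcal E(v,a))$ is a $1/2$-contraction of the ball of radius $r$. Its fixed point is $2/\Delta$-Lipschitz in $\tilde v$ and satisfies $F_{J\cup\{j\}}=\tilde v$.

Let $\tilde\phi(\tilde v)$ denote the remaining coordinates of $F$ at this fixed point. Both the norm and the Lipschitz constant of $\tilde\phi$ are bounded by a constant $C_{t+1}$. If $\tilde\phi(0)=0$, then (a) holds at stage $t+1$. Otherwise (b) holds with $c_{t+1}=\Delta r/(4C_{t+1})$.

**Several instances.** Each minimizer is unique, and steps of size $1/L$ converge to it from any point. For each instance in turn, take such steps until the local claim applies, and then solve that instance with at most $n$ more. ∎

### A.2 Proof of Theorem 2

A differentiable convex function has a continuous gradient. Place a minimizer at the origin, and let $U_k$ be the set of points reachable with $k$ nonnegative steps. These sets are connected and nested. Since zero steps can be deleted, it suffices to rule out that $U_7$ contains no minimizer. Suppose that it contains none.

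**A fixed direction of rotation.** For $z\in U_6$, convexity gives

$$\nabla f(z)^Tz\ge f(z)-f(0)>0.$$

The gradient is not parallel to $z$, since otherwise one more positive step would reach $0$. By connectedness, $\det[z,-\nabla f(z)]$ has constant sign on $U_6$, and we may take it to be positive. The counterclockwise angle $\alpha(z)$ from $z$ to $-\nabla f(z)$ is then continuous on $U_6$, with values in $(\pi/2,\pi)$.

**Covering a circle.** As $\theta$ runs from $0$ to $\infty$, the polar angle of $z-\theta\nabla f(z)$ increases continuously, with limiting gain $\alpha(z)$. One step can therefore increase the polar angle by exactly $\pi/2$. Five such steps trace a polygonal path in $U_5$ along which the polar angle $\varphi$ gains $5\pi/2$. The angle $\varphi+\alpha$ of the descent direction gains more than $2\pi$ along this path.

Take a circle about the origin that encloses the path. The descent ray from each point of the path meets the circle once, at a point that varies continuously. As the radius grows, the angle between this point and the descent direction tends to zero uniformly. For a large radius, these points therefore cover the circle, and so the circle lies in $U_6$.

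At a minimizer of $f$ over the circle, the gradient is parallel to the position. This is a contradiction. ∎

### A.3 Proof of Theorem 3

We first treat an initial error whose coordinates are all bounded away from zero relative to its norm.

**Lemma 6.** *Let $D=\mathbf{diag}(\lambda_0,\dots,\lambda_{m-1})$, where the entries lie in $[\Delta,1]$ and differ pairwise by at least $\Delta>0$. Suppose that $0<\beta b\le|e_l^0|\le b$ for all $l$. Let $q:\mathbf R^m\to\mathbf R^m$ be continuous, with*

$$\|q(e)\|_\infty\le\frac{\beta\Delta^8}{600}\|e\|_\infty\qquad\text{whenever}\quad\|e\|_\infty\le\frac{12b}{\Delta^2}.$$

*For every $y$ sufficiently close to $0$, there are $m$ positive step sizes for which the iteration $e^{t+1}=e^t-\theta^t(De^t+q(e^t))$ ends at $e^m=y$.*

*Proof.* Relabel the coordinates so that $\lambda_0,\dots,\lambda_{m-1}$ is a Leja ordering. We have $m\le1/\Delta$ and $h_{t+1}\le h_t/\Delta$. Lemma 5 with $\lambda=0$ gives $h_t\le4/\Delta^2$.

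**The unknowns.** Let $\mathcal C$ be the compact convex set of $(a_t,u^t)_{t<m}$, with $a_t\in\mathbf R$ and $u^t\in\mathbf R^m$, such that

$$|a_t|\le\Delta^2/2,\qquad\|u^t\|_\infty\le\beta\Delta^7bh_t/100.$$

For a point of $\mathcal C$, put

$$\theta^t=(1-a_t)/\lambda_t\in(0,2/\Delta],\qquad\pi_l(s,t)=\prod_{s\le r<t}(1-\theta^r\lambda_l).$$

For $r\ne l$,

$$\left|\frac{1-\theta^r\lambda_l}{1-\lambda_l/\lambda_r}-1\right|=\frac{|a_r|\lambda_l}{|\lambda_r-\lambda_l|}\le\frac1{2m}.$$

So if $l\notin[s,t)$, then $|\pi_l(s,t)|$ is within a factor of two of its value at $a=0$. Combining this with Lemma 5 and $|1-\lambda_l/\lambda_r|\ge\Delta$ gives

$$|\pi_l(s,r+1)|\ge\frac{\Delta^3h_r}{8h_s},\qquad s\le r<m,\quad l\notin[s,r].$$

For the same indices, it follows that

$$\left|\frac{u_l^r}{\pi_l(s,r+1)}\right|\le\frac{0.08\,\beta\Delta^3bh_s}{m}. \tag{4}$$

**A trajectory built from both ends.** We propagate coordinate $l$ forward from time $0$ to time $l$, and backward from time $m$ to time $l+1$:

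$$
e_l^t=\begin{cases}\displaystyle\pi_l(0,t)\Big(e_l^0+\sum_{r<t}\frac{u_l^r}{\pi_l(0,r+1)}\Big),&0\le t\le l,\\[3mm]\displaystyle\frac{y_l}{\pi_l(t,m)}-\sum_{r=t}^{m-1}\frac{u_l^r}{\pi_l(t,r+1)},&l<t\le m.\end{cases}
$$

This sequence starts at $e^0$, ends at $y$, and satisfies

$$e_l^{t+1}=(1-\theta^t\lambda_l)e_l^t+u_l^t \tag{5}$$

whenever $t\ne l$. By (4) and the definition of $h_t$,

$$|e_l^t|\le3bh_t\quad(t\le l),\qquad|e_l^l|\ge0.4\,\beta bh_l.$$

If $y$ is small enough, then (4) also gives, uniformly on $\mathcal C$,

$$|e_l^t|\le0.1\,\beta\Delta^3bh_t\quad(l<t<m),\qquad|e_l^{l+1}|\le0.1\,\beta\Delta^2bh_l.$$

In particular, $\|e^t\|_\infty\le3bh_t\le12b/\Delta^2$ for all $t<m$.

**The fixed point.** Define a continuous map on $\mathcal C$ by

$$\tilde a_l=\frac{e_l^{l+1}-u_l^l}{e_l^l},\qquad\tilde u^t=-\theta^tq(e^t).$$

The preceding bounds give

$$|\tilde a_l|\le\frac{0.11}{0.4}\Delta^2\le\frac{\Delta^2}2,\qquad\|\tilde u^t\|_\infty\le\frac2\Delta\cdot\frac{\beta\Delta^8}{600}\cdot3bh_t=\frac{\beta\Delta^7bh_t}{100}.$$

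The map therefore sends $\mathcal C$ into itself, and Brouwer's theorem provides a fixed point. Since $1-\theta^l\lambda_l=a_l$, equation (5) holds at that point for $t=l$ as well. With $u^t=-\theta^tq(e^t)$, it is the required iteration. ∎

We now prove the theorem.

**Normalization.** Replace $f_i(z)$ by $(M^2/L^3)f_i(Lz/M)$, so that $L=M=1$. With $m=nN$, each of the numbers $m$, $\kappa$, $1/\Delta$, $R$, $1/\sigma$, and $1/\delta$ is now at most $\Gamma$. Set

$$K_1=\lceil62\kappa\log\Gamma\rceil,\qquad E=2^{K_1},\qquad K_2=\lceil14\kappa\log E\rceil.$$

Since $\kappa\ge2$ and $\Gamma\ge10^4$,

$$E\ge\Gamma^{80},\qquad K_1+K_2+1\le700\kappa^2\log\Gamma\le\Gamma^3.$$

The schedule has four phases, of lengths $K_1$, $K_2$, $m$, and $1$. Write

$$\nabla f_i(z_i^\star+e)=P_ie+q_i(e),\qquad P_i=\nabla^2f_i(z_i^\star),$$

so that $q_i(0)=0$ and $\|q_i'(e)\|_2\le\|e\|_2$.

**Approaching the solutions.** Take $K_1$ steps of size $1/2$, and let $\Phi_i(z^0)$ be the resulting error of instance $i$. Each step has a Jacobian with singular values in $[1/2,1-\mu/2]$, and this Jacobian is $1/2$-Lipschitz. On the initial cube, therefore,

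$$\|\Phi_i\|_2\le\Gamma^{-30},\qquad\|(\Phi_i')^{-1}\|_2\le E,\qquad\Phi_i'\text{ is }(K_1/2)\text{-Lipschitz}. \tag{6}$$

**Contracting all components evenly.** Let $\gamma=\Gamma^{-7}$. Form $Y$ by removing from $[\mu,1]$ the open intervals of radius $\gamma$ around all $m$ eigenvalues. Take the steps $1/\xi_0,\dots,1/\xi_{K_2-1}$ from a Leja sequence of $Y$.

The removed intervals are disjoint, and $[\mu,1]$ has length at least $1/2$. Every point of $[\mu,1]$ is thus within $2\gamma$ of $Y$. Markov's polynomial inequality gives $\max|p_t'|\le4t^2\max|p_t|$ on $[\mu,1]$. For $t\le K_2$ we have $8\gamma t^2\le1/2$, and hence $\max_{[\mu,1]}|p_t|\le2h_t$. Together with Lemma 5, this shows that every eigenvalue $\lambda$ satisfies

$$\gamma^2h_t/4\le|p_t(\lambda)|\le2h_t,\qquad t\le K_2. \tag{7}$$

Applying Lemma 5 at the point $\mu/2$, whose distance from $Y$ is at least $\mu/2$, gives

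$$h_t\le16\kappa^2(1-\mu/2)^t,\qquad\text{and so}\quad h_{K_2}\le E^{-6}. \tag{8}$$

Let $e^t$ be the error of instance $i$ after $t$ steps of this phase, and set $w^t=p_t(P_i)^{-1}e^t$. Then

$$w^{t+1}=w^t-\xi_t^{-1}p_{t+1}(P_i)^{-1}q_i\big(p_t(P_i)w^t\big).$$

By (7), (8), and $|1-\lambda/\xi_t|\ge\gamma$, the Jacobian of the last term has norm at most

$$\kappa\cdot\frac4{\gamma^3h_t}\cdot(2h_t)^2\|w^t\|_2\le\Gamma^{25}\|w^t\|_2.$$

On the ball of radius $2\Gamma^{-30}$, each update thus fixes the origin and has a Jacobian within $2\Gamma^{-5}$ of $I$. Since $(1+2\Gamma^{-5})^{K_2}\le1.1$, trajectories with $\|w^0\|_2\le\Gamma^{-30}$ stay in this ball. For such initial points, the map $\Psi_i:w^0\mapsto w^{K_2}$ satisfies

$$\|\Psi_i\|_2\le2\Gamma^{-30},\qquad\|\Psi_i'-I\|_2\le0.1. \tag{9}$$

**Excluding small components.** Fix a unit eigenvector $\nu$ of $P_i$, and let $\psi=\nu^T(\Psi_i\circ\Phi_i)$. Partition the initial cube into congruent cubes of side $\rho\in[E^{-2}/2,E^{-2}]$. In a small cube with center $c$, put $v=\Phi_i'(c)^{-1}\nu$. By (6), we have $\|v\|_2\le E$, and throughout this cube

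$$\|\Phi_i'(z)v-\nu\|_2\le K_1\sqrt n/E\le0.1.$$

With (9), this gives $\nabla\psi(z)^Tv\ge1/2$ there.

Within the small cube, the set $\{|\psi|\le E^{-4}\}$ therefore meets each line parallel to $v$ in length at most $4E^{-3}$. The projection of the cube onto $v^\perp$ has volume at most $\sqrt n\rho^{n-1}$. So this set occupies at most a fraction $8\sqrt n/E$ of the cube. By a union bound, all $m$ functions $\psi$ satisfy $|\psi(z^0)|>E^{-4}$, except with probability at most

$$8m\sqrt n/E\le\delta.$$

We assume from now on that these inequalities hold. They do not involve the labels.

**Reaching a neighborhood of the solutions.** Stack the errors after the second phase, in the eigenbases of the $P_i$, into a vector $e\in\mathbf R^m$. Put $b=h_{K_2}\le E^{-6}$ and $\beta=E^{-5}$. Each coordinate of $e$ has the form $p_{K_2}(\lambda)\psi(z^0)$. By (7) and (9),

$$\beta b\le|e_l|\le b\qquad\text{for all }l.$$

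The stacked remainder satisfies $\|q(e)\|_\infty\le(n/2)\|e\|_\infty^2$. When $\|e\|_\infty\le12b/\Delta^2$, this is at most

$$6\Gamma^3E^{-6}\|e\|_\infty\le\frac{\beta\Delta^8}{600}\|e\|_\infty.$$

By Lemma 6, a further $m$ positive steps can reach every point in some neighborhood of $(z_1^\star,\dots,z_N^\star)$.

**Fitting the labels.** For $\tau>1/\mu$, let $\bar z_i$ minimize the $(\tau\mu-1)$-strongly convex function $\tau f_i(z)-\frac12\|z-y_i\|_2^2$. Then

$$\bar z_i-\tau\nabla f_i(\bar z_i)=y_i,\qquad\|\bar z_i-z_i^\star\|_2\le\frac{\|y_i-z_i^\star\|_2}{\tau\mu-1}.$$

For large $\tau$, the third phase can reach $(\bar z_1,\dots,\bar z_N)$. One last step of size $\tau$ then reaches $(y_1,\dots,y_N)$. The total number of steps is $K=m+K_1+K_2+1$. ∎

### A.4 Proof of Theorem 4

For $K<nN$, the map from schedules to outputs is a continuously differentiable map from $\mathbf R^K$ to $\mathbf R^{nN}$. Its image has measure zero, which proves the first claim.

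**Prescribing gradients.** Take $s\le nN$ distinct points, and let $\bar z$ be one of them. Choose a polynomial $\ell$ of degree at most $s-1$ that equals one at $\bar z$ and zero at the others. For $c\in\mathbf R^n$, the function

$$\exp(\|\bar z\|_2^2-\|z\|_2^2)\,\ell(z)^2\,c^T(z-\bar z)$$

belongs to $\mathcal V$. Its gradient is $c$ at $\bar z$ and zero at the other points. Hence elements of $\mathcal V$ can take arbitrary gradients at all $s$ points.

**Counting equations.** Suppose that $K<nN$ steps solve every $f_i+g_i$. We may assume that the steps are nonzero. Append the step $\theta^K=1$, which leaves the final iterates fixed.

For instance $i$, let $k_i\le K$ be the first index such that $z_i^{k_i+1}=z_i^{j_i}$ for some $j_i\le k_i$. The points $z_i^0,\dots,z_i^{k_i}$ are distinct, there are at most $nN$ of them, and

$$\nabla(f_i+g_i)(z_i^k)=\frac{z_i^k-z_i^{k+1}}{\theta^k},\qquad k=0,\dots,k_i. \tag{10}$$

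Fix $K$ and the indices $k_i,j_i$, for which there are finitely many choices. Substitute $z_i^0=z^0$ and $z_i^{k_i+1}=z_i^{j_i}$. Then (10) is a system of $n\sum_i(k_i+1)$ equations. Its unknowns are the $g_i$, the $K$ step sizes, and the $n\sum_ik_i$ coordinates of the remaining iterates.

Consider the open set on which the steps are nonzero and the listed iterates of each instance are distinct. There, by the previous paragraph, the derivative of the system with respect to $(g_1,\dots,g_N)$ is onto. Its solutions thus form a $C^1$ manifold of dimension

$$N\dim\mathcal V+K-nN<N\dim\mathcal V.$$

The projection of this manifold to $\mathcal V^N$ has measure zero. Taking the union over the finitely many choices proves the second claim. ∎
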